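# Extreme value estimation in heavy-tailed linear regression models with almost as many covariates as observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Extreme value analysis of regression errors is usually justified by showing that the residuals are close to the errors. This argument breaks down when the number $d$ of covariates is comparable to the sample size $n$. We determine what can still be learnt, without sparsity, when the errors have power-law tails with extreme value index $\gamma\in[\gamma_1,\gamma_2]\subset(0,1/2)$. If $n-d\gg n^{1-2\gamma_1}\log n$, such tails can be detected and $\gamma$ can be estimated consistently, for every design matrix and for unknown scales bounded away from zero and infinity. This order is sharp for detection.

We then assume a Hall-type condition with known second-order parameter, that $1/\gamma$ is not an integer, and that $n-d$ exceeds the threshold by a power of $n$. For homoscedastic errors with a known ratio of left to right tails, we find the minimax rates for $\gamma$ and for extreme expectiles of the errors. We do so both for the worst design and for each design with balanced leverages. In the balanced case, the rate available from directly observed errors survives even in a range where $d/n\to1$. If the tail ratio is unknown and the scale is an unknown smooth function of finitely many covariates, the rate for $\gamma$ is attained up to an arbitrarily small power of $n$.

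**MSC 2010 subject classifications:** Primary 62G32; secondary 62C20, 62G20, 62J05.

**Keywords and phrases:** Expectiles, extreme value index, heteroscedasticity, many covariates, minimax rate, residual-based estimators.

## 1. Introduction

### 1.1. Motivation

A common way to estimate an extreme conditional risk measure is to fit a regression model and apply extreme value methods to its residuals. Girard, Stupfler and Usseglio-Carleve [6] developed a general theory of this procedure for expectiles. With $k$ the number of top observations used, their central assumption on the residuals $\widehat\varepsilon_i$ and the errors $\varepsilon_i$ is

$$\sqrt k\max_{1\le i\le n}\frac{|\widehat\varepsilon_i-\varepsilon_i|}{1+|\varepsilon_i|}\xrightarrow{\mathbb P}0.\tag{1}$$

They verify it in several models of fixed dimension, as a step towards modelling extremes with many covariates. A condition of the same kind is used in [11]. Extremal quantile regression was also developed in fixed dimension [3, 16], and recent work on growing dimension relies on sparsity [12, 13].

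Regressions with fixed effects, series terms or many controls need not be sparse, and their residuals need not be close to the errors. For homoscedastic least squares with $d$ covariates,

$$\mathbb E\sum_i(\widehat\varepsilon_i-\varepsilon_i)^2=d\,\mathbb E\varepsilon^2 .$$

If $d/n\to1$, the average squared residual even tends to zero. The distortion of the residual distribution in large dimension is well documented [5, 10]. The failure of (1) does not show, however, that the information about the tail has been lost. We ask how many covariates extreme value estimation can afford, whatever the method.

### 1.2. Residual degrees of freedom and visible extremes

Let $m=n-d$, and let $P$ be the projection mapping the responses to the least squares residuals. Suppose for a moment that the errors are homoscedastic and $P_{ii}\approx m/n$. The $i$th residual divided by $P_{ii}$ equals $\varepsilon_i$ plus a noise whose variance has order at most $n/m$. Among $n$ such terms, an error should stand out when it exceeds $(n\log n/m)^{1/2}$. The number of errors of that size has order

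$$k_n^\star(\gamma)=n\left(\frac{m}{n\log n}\right)^{1/(2\gamma)}=\left(\frac{m}{n^{1-2\gamma}\log n}\right)^{1/(2\gamma)}.\tag{2}$$

We prove that this count, including its logarithm, governs the problem when $\gamma<1/2$. Heavy tails can be detected for every design exactly when it diverges (Theorem 2.1). Under the further conditions of Theorem 2.2, which include homoscedasticity, a known tail ratio and a non-integer $1/\gamma$, the minimax rate for $\gamma$ is

$$N^{\rho/(1-2\rho)}+\left(\frac{n^{1-2\gamma}\log n}{n-d}\right)^{1/(4\gamma)}.$$

Here $\rho<0$ is the second-order parameter, $N=n$ for each balanced design, and $N=n-d$ for the worst design. The first term is the rate of Hall and Welsh [8] for $N$ observed errors. The second is the price of the covariates. We are not aware of earlier optimality results for tail estimation in non-sparse regression with $d$ comparable to $n$.

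The main difficulty is that the design is arbitrary. One large error may create many large residuals, and it may be impossible to tell which observation it belongs to. Our estimators therefore do not try to recover the errors. They use a convex statistic whose mean is comparable to the number of visible extremes. Adding artificial noise with a randomised Lévy measure makes this mean a smooth functional of the error law, and the index is then read from its behaviour under rescaling.

The closest earlier result we know concerns data streams. Andoni, Nguyễn, Polyanskiy and Wu [1] showed that order $n^{1-2/p}\log n$ linear measurements are needed to approximate an $\ell_p$ norm with $p>2$, matching known algorithms. Our lower bounds adapt their Gaussian second-moment calculation. In their problem the measurements can be chosen, whereas here the design imposes them. We also use the change of basis of Lewis [9], Lindeberg's replacement method and Le Cam's discretisation of pilot estimators. Adding noise is reminiscent of simulation-extrapolation [4], and cancelling bias across levels is the principle of the generalised jackknife [7].

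Section 2 states the results and Section 3 applies them. Section 4 discusses what remains open. All proofs are in the appendices.

## 2. General theory for extreme value estimation with many covariates

Throughout, $M\ge2$ is a fixed constant and $d$ may depend on $n$.

**Model $(\mathcal M)$** We observe $Y_i=\boldsymbol x_i^\top\boldsymbol\beta+\sigma_i\varepsilon_i$, $1\le i\le n$. The $n\times d$ matrix $\mathbf X$ with rows $\boldsymbol x_i^\top$ is nonrandom and has rank $d<n$. The vector $\boldsymbol\beta\in\mathbb R^d$ is unrestricted, and the $\sigma_i\in[1/M,M]$ are nonrandom and unknown. The $\varepsilon_i$ are independent copies of a centred variable $\varepsilon$.

Put $\boldsymbol Y=(Y_1,\dots,Y_n)^\top$, $m=n-d$ and $P=I-\mathbf X(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top$. We call the design *balanced* if $\max_iP_{ii}\le Mm/n$. Balanced designs exist for every $m$: let $P$ average over $m$ blocks of nearly equal size.

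All upper bounds below are uniform over $\boldsymbol\beta$, the scales and the error laws allowed by the statement. The estimators may use the design and the fixed constants in the statement.

### 2.1. The threshold for consistency

We start with a first-order condition.

$\mathcal H(\gamma)$ For $\gamma>0$, this means $M^{-1}x^{-1/\gamma}\le\mathbb P(|\varepsilon|>x)\le Mx^{-1/\gamma}$ for $x\ge M$. For $\gamma=0$, it means $\mathbb P(|\varepsilon|>x)\le Me^{-x/M}$ for $x>0$.

The value $\gamma=0$ is simply a label for light tails.

**Theorem 2.1.** *Work in model $(\mathcal M)$ and let $0<\gamma_1\le\gamma_2<1/2$.*

*(i) Suppose that $m/(n^{1-2\gamma_1}\log n)\to\infty$. For every sequence of designs, there are an estimator $\widetilde\gamma$ and a constant $C$ such that*

$$\mathbb P\big(|\widetilde\gamma-\gamma|\le C/\log n\big)\to1$$

*whenever $\mathcal H(\gamma)$ holds with $\gamma\in\{0\}\cup[\gamma_1,\gamma_2]$.*

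*(ii) For $M$ large enough, there are two fixed error laws, satisfying $\mathcal H(0)$ and $\mathcal H(\gamma_1)$, with the following property. Let $\sigma_i=1$, let the designs be balanced, and suppose that $m=\mathrm O(n^{1-2\gamma_1}\log n)$. For any tests between the two laws, the sum of the two error probabilities, each maximised over $\boldsymbol\beta$, has a positive lower limit. If $m=\mathrm o(n^{1-2\gamma_1}\log n)$, this lower limit is at least $1$.*

The estimator in (i) is built as follows. Lemma A.1 provides a matrix $A$ with $A\mathbf X=0$, so that $A\boldsymbol Y$ does not depend on $\boldsymbol\beta$. Let $a_j$ be its columns, ignore those equal to zero, and put $\theta_j=a_j/|a_j|$, where $|\cdot|$ is the Euclidean norm. On the span of the $\theta_j$, consider the dual norms

$$\|v\|_\infty=\max_j|v^\top\theta_j|,\qquad\|v\|_1=\min\Big\{\sum_j|b_j|:v=\sum_jb_j\theta_j\Big\}.$$

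For a large constant $\lambda$, define

$$T(y)=\max_{\|v\|_\infty\le1}\Big\{v^\top y-\lambda\|v\|_1-\tfrac12|v|^2\Big\},\qquad K(\alpha)=\sum_j|a_j|^\alpha.\tag{3}$$

If $T(A\boldsymbol Y)=0$, set $\widetilde\gamma=0$. Otherwise, let $\widetilde\gamma$ minimise $|\log K(1/\gamma)-\log T(A\boldsymbol Y)|$ over $[\gamma_1,\gamma_2]$.

**Remark 1.** When the $\theta_j$ are orthonormal, $T(y)$ is the sum of the Huber losses of the excesses $(|y^\top\theta_j|-\lambda)_+$. In general, adding $x\theta_j$ to $y$ changes $T$ by at most $|x|$, however many other directions are correlated with $\theta_j$. This prevents one large error from being counted many times.

### 2.2. Optimal rates for the extreme value index

For rates we use a two-sided Hall condition, and for unknown scales a smoothness condition.

$\mathcal H(\gamma,\rho)$ There are $c\in[1/M,M]$ and a tail ratio $\ell\in[0,M]$ such that, for $x\ge1$,

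$$\big|\mathbb P(\varepsilon>x)-cx^{-1/\gamma}\big|+\big|\mathbb P(\varepsilon<-x)-\ell cx^{-1/\gamma}\big|\le Mx^{-(1-\rho)/\gamma}.$$

$\mathcal S$ We have $\sigma_i=\sigma(\boldsymbol z_i)$ for known points $\boldsymbol z_i\in[0,1]^q$, with $q$ fixed. The unknown function $\sigma:\mathbb R^q\to[1/M,M]$ has partial derivatives up to order $2q+4$ bounded by $M$.

The errors need not have a density or be symmetric. For $N\in\{m,n\}$, define

$$k_n=k_n(\gamma)=\min\big\{N^{-2\rho/(1-2\rho)},\,k_n^\star(\gamma)\big\}.\tag{4}$$

**Theorem 2.2.** *Work in model $(\mathcal M)$. Fix $\rho<0$, $\delta>0$ and a compact set $\mathcal G\subset(0,1/2)\setminus\{1/3,1/4,\dots\}$. Assume that $m\ge n^{1-2\min\mathcal G+\delta}$ and that $\mathcal H(\gamma,\rho)$ holds with $\gamma\in\mathcal G$. Take $N=m$ for an arbitrary design, or $N=n$ for a balanced design.*

*(i) If $\sigma_i=1$ and $\ell$ is known, there are estimators such that*

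$$\widehat\gamma-\gamma=\mathrm O_{\mathbb P}(k_n^{-1/2}),\qquad\widehat c/c-1=\mathrm O_{\mathbb P}(k_n^{-1/2}\log n).$$

*(ii) If $\mathcal S$ holds and $\ell$ is unknown, then for each $\iota>0$ there is an estimator such that $\widehat\gamma-\gamma=\mathrm O_{\mathbb P}(n^\iota k_n^{-1/2})$.*

The estimators are defined just before Proposition A.1. The next result shows that the rate for $\gamma$ in (i), and hence the exponent in (ii), cannot be improved.

**Theorem 2.3.** *Fix $\gamma\in(0,1/2)$, $\rho<0$, $\ell\ge0$ and $\delta>0$, and let $M$ be large enough. Assume that $\sigma_i=1$ and $m\ge n^{1-2\gamma+\delta}$. Take either $N=n$ and any balanced designs, or $N=m$ and suitably chosen designs.*

*For large $n$ there are two error laws with tail ratio $\ell$, satisfying $\mathcal H(\gamma,\rho)$ and $\mathcal H(\gamma_n,\rho)$, where $|\gamma_n-\gamma|\asymp k_n^{-1/2}$ and the sign of $\gamma_n-\gamma$ may be prescribed. They have the following properties, for a constant $\kappa>0$.*

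*(i) Every estimator of the extreme value index errs by at least $\kappa k_n^{-1/2}$ with probability at least $1/4$, under one of the two laws and for some $\boldsymbol\beta$.*

*(ii) If $\tau_n\ge1-1/n$, every estimator of the logarithm of the $\tau_n$-expectile of $\varepsilon$ errs, in the same sense, by at least $\kappa k_n^{-1/2}\log\{1/(1-\tau_n)\}$.*

**Remark 2.** In the setting of Theorem 2.2(i), a balanced design allows the Hall–Welsh rate $n^{\rho/(1-2\rho)}$ exactly when

$$m\gtrsim n^{1-2\gamma/(1-2\rho)}\log n.$$

Thus $\mathrm o(n)$ residual degrees of freedom can give the same rate as $n$ observed errors. Under the worst design, each covariate costs one observation until $k_n^\star$ becomes the smaller term in (4).

### 2.3. Extrapolation for extreme conditional expectile estimation

The expectile $\xi_\tau(\varepsilon)$ is the solution $\xi$ of $\tau\mathbb E(\varepsilon-\xi)_+=(1-\tau)\mathbb E(\xi-\varepsilon)_+$. In the homoscedastic model, $\xi_\tau(Y|\boldsymbol x)=\boldsymbol x^\top\boldsymbol\beta+\xi_\tau(\varepsilon)$. Let $\widehat{\boldsymbol\beta}$ be the least squares estimator. Following the extrapolation principle of [6, 17], put

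$$\widehat\xi_\tau(\varepsilon)=\left\{\frac{\widehat c\,\widehat\gamma}{(1-\widehat\gamma)(1-\tau)}\right\}^{\widehat\gamma},\qquad\widehat\xi_\tau(Y|\boldsymbol x)=\boldsymbol x^\top\widehat{\boldsymbol\beta}+\widehat\xi_\tau(\varepsilon).$$

**Corollary 2.1.** *Under the assumptions of Theorem 2.2(i), let $\tau_n\ge1-1/n$ be such that $r_n=k_n^{-1/2}\log\{1/(1-\tau_n)\}\to0$. Then $\widehat\xi_{\tau_n}(\varepsilon)/\xi_{\tau_n}(\varepsilon)-1=\mathrm O_{\mathbb P}(r_n)$, and*

$$\frac{\widehat\xi_{\tau_n}(Y|\boldsymbol x)-\xi_{\tau_n}(Y|\boldsymbol x)}{\xi_{\tau_n}(\varepsilon)}=\mathrm O_{\mathbb P}\Big(r_n+(1-\tau_n)^\gamma\{\boldsymbol x^\top(\mathbf X^\top\mathbf X)^{-1}\boldsymbol x\}^{1/2}\Big).$$

The rate $r_n$ is optimal for $\xi_{\tau_n}(\varepsilon)$, by Theorem 2.3(ii). At a design point the quadratic form is at most $1$. On the scale of the tail, the extreme conditional expectile is therefore estimated consistently at each design point, even when the fitted mean is inconsistent.

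**Remark 3.** Some information on $\ell$ is needed here. Give each pair of observations its own intercept. The residuals then depend only on the differences $\varepsilon_{2i}-\varepsilon_{2i-1}$, whose law is unchanged when $\varepsilon$ is replaced by $-\varepsilon$. The two tails cannot be told apart.

## 3. Applications of the theoretical results

### 3.1. Fixed effects and proportionally many covariates

Every design with $d\le(1-1/M)n$ is balanced, because $P_{ii}\le1$. This includes panels with individual effects and as few as two periods. For large $n$ we then have $k_n=n^{-2\rho/(1-2\rho)}$. In the setting of Theorem 2.2(i), the covariates have no effect on the rate, whatever their values.

### 3.2. Gaussian covariates

Let the $\boldsymbol x_i$ be independent $\mathcal N(0,\Sigma)$ vectors, independent of the errors, with $\Sigma$ nonsingular. Then $P_{ii}$ has the $\mathrm{Beta}(m/2,d/2)$ law. If $m/\log n\to\infty$, chi-squared concentration shows that the design is balanced with probability tending to one. Our results apply conditionally on it.

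For example, take $\gamma=0.3$ and $\rho=-1$, which are among the values simulated in [6]. With homoscedastic errors and known $\ell$, we obtain the following.

| Residual degrees of freedom | Optimal error for $\gamma$ |
|---|---|
| $m\gtrsim n^{0.8}\log n$ | $n^{-1/3}$, as with observed errors |
| $n^{0.4+\delta}\le m\lesssim n^{0.8}\log n$ | $(n^{0.4}\log n/m)^{5/6}$ |
| $m=\mathrm O(n^{0.4}\log n)$ | no consistent test against light tails |

### 3.3. Location-scale shift linear regression model

In the linear model of [6], $\sigma_i=1+\boldsymbol\theta^\top\boldsymbol x_i$. Theorem 2.1 applies whenever these scales lie in $[1/M,M]$, with no sparsity of $\boldsymbol\beta$ or $\boldsymbol\theta$.

Suppose in addition that the scale involves a known set of $q$ covariates with values in $[0,1]^q$, and lies in $[1/M,M]$ on that cube. It then extends to a function satisfying $\mathcal S$ with a larger constant. Theorem 2.2(ii) applies under its remaining assumptions.

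## 4. Discussion and perspectives

Closeness of the residuals to the errors is far from necessary for extreme value estimation. In linear models with finite variance, the limit is set by the number (2) of errors large enough to remain visible after the covariates are removed.

The estimators of Theorem 2.2 are theoretical constructions. They use $\rho$ and the constants of the model, and we make no claim about their numerical performance or limit distributions. Practical estimators and confidence intervals are natural next goals.

Three cases remain open. The first is Theorem 2.2 at integer values of $1/\gamma$, where our method cannot separate the tail from the cumulant of the same order. Theorems 2.1 and 2.3 do cover these values. The second is the exact rate under unknown heteroscedasticity. The third is infinite variance.

## Appendix A: Upper bounds: Auxiliary results and their proofs

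We write $L=\log n$ and $\alpha=1/\gamma$. The letters $C$ and $\kappa$ denote large and small positive constants, which may change from line to line. Statements are for large $n$. An event is *overwhelming* if it fails with probability $\mathrm O(n^{-8})$.

We use the inequalities of Bernstein, Bennett and Efron–Stein [2]. Bennett's inequality is used in this form: a sum $S$ of independent centred terms bounded by $B$, with variance $v$, satisfies $\mathbb P(|S|\ge t)\le2\{ev/(Bt)\}^{t/B}$.

We also use the matrix Chernoff inequalities [14, Theorem 1.1]. Let $S$ be a sum of independent positive semidefinite matrices of dimension at most $n$ and norm at most $B$. If $\mu_-$ and $\mu_+$ are the extreme eigenvalues of $\mathbb ES$, then

$$\mathbb P(\|S\|\ge t)\le n(e\mu_+/t)^{t/B}\quad(t\ge\mu_+),\qquad\mathbb P(\lambda_{\min}(S)\le\mu_-/2)\le ne^{-\mu_-/(8B)}.$$

The first lemma contains all that the upper bounds need about the design.

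**Lemma A.1.** *Let $\alpha>2$, $1\le k\le k_n^\star(1/\alpha)$ and $u=(N/k)^{1/\alpha}$, where $N=m$, or $N=n$ if the design is balanced. There is a matrix $A$ such that $A\mathbf X=0$, $K(\alpha)\asymp k$, and*

$$\max_j|a_j|\le1/u,\qquad\|A\|^2\le2/L.\tag{5}$$

*Proof.* It suffices to find $A_1$ with $A_1\mathbf X=0$ whose columns $g_j$ satisfy

$$|g_j|\le1,\qquad\sum_j|g_j|^\alpha\asymp N,\qquad\|A_1\|^2\le2(n/m)(N/n)^{2/\alpha}.$$

We then take $A=A_1/u$. In the balanced case, $A_1=\{n/(Mm)\}^{1/2}P$ works, by Jensen's inequality and $\sum_jP_{jj}=m$.

For $N=m$ we follow [9]. Among $m\times n$ matrices $B$ with $B\mathbf X=0$ and columns satisfying $\sum_j|b_j|^\alpha=m$, maximise $\det(BB^\top)$. The Lagrange condition for the perturbations $(I+tH)B$ gives

$$\sum_j|b_j|^{\alpha-2}b_jb_j^\top=I_m.$$

Hence $|b_j|\le1$. Hölder's inequality gives $\operatorname{tr}(BB^\top)\le m(n/m)^{1-2/\alpha}$.

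Let $Q$ project onto the eigenspaces of $BB^\top$ with eigenvalue at most $2(n/m)^{1-2/\alpha}$. Its rank is at least $m/2$, so $\sum_j|b_j|^{\alpha-2}|Qb_j|^2\ge m/2$. Jensen's inequality with weights $|b_j|^\alpha/m$ yields $\sum_j|Qb_j|^\alpha\ge2^{-\alpha/2}m$. Take $A_1=QB$. □

The function $T$ in (3) is the convex conjugate of an even, $1$-strongly convex function that vanishes at zero. It is therefore even, convex and nonnegative. Its gradient is the maximiser in (3) and is $1$-Lipschitz. The definition and strong convexity give

$$|\theta_j^\top\nabla T|\le1,\qquad|\nabla T(y)|^2\le2T(y)\le|y|^2,\qquad T(y)=0\ \text{ if }\|y\|_\infty\le\lambda.\tag{6}$$

**Lemma A.2.** *Let $A$ satisfy (5) with $n^\kappa\le u\le n$. Let $\alpha$ lie in a compact subset of $(2,\infty)$, and suppose that $K=K(\alpha)\ge1$. Let $\eta_1,\dots,\eta_n$ be independent and centred, with*

$$\mathbb E\eta_j^2\le V,\qquad\mathbb P(|\eta_j|>x)\le Rx^{-\alpha}\quad(x\ge\sqrt u),\tag{7}$$

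*for constants $V$ and $R\ge1$. Put $y=A\eta+G$, where $G$ is zero or an independent $\mathcal N(0,I/L)$ vector in the span of the $\theta_j$. If the constant $\lambda$ is large enough, the following hold.*

*(i) $\mathbb ET(y)\le CRK$ and $\operatorname{Var}(\mathbb E[T(y)\,|\,\eta])\le CRK$.*

*(ii) If also $\mathbb P(|\eta_j|>x)\ge R'x^{-\alpha}$ for $u\le x\le n^2$, then $\mathbb ET(y)\ge\kappa R'K-1$.*

*The constants $\lambda$, $C$ and $\kappa$ do not depend on $R$ or $R'$, although the required size of $n$ may.*

*Proof.* By (6), $T(y)\le|G|^2/2+\sum_j|a_j\eta_j|$, which has $L^2$ norm $\mathrm O(n)$. This will let us disregard complements of overwhelming events.

*The mean.* Split $\eta_j$ into three parts, according to whether $|a_j\eta_j|$ lies in $[0,1/L]$, $(1/L,1]$ or $(1,\infty)$. Centre each part. This gives $A\eta=y_1+y_2+y_3$.

For each $i$, the summands of $\theta_i^\top y_1$ are bounded by $2/L$ and have total variance at most $2V/L$. The summands of $\theta_i^\top y_2$ are bounded by $2$ and have total variance at most $CR(u/L)^{2-\alpha}\le n^{-\kappa}$. The Bernstein, Bennett and Gaussian tail bounds show that $\|y_1+y_2+G\|_\infty\le\lambda$ is overwhelming.

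On this event, (6) bounds $T(y)$ by the sum of the norms of the summands of $y_3$. That sum has expectation at most

$$2\sum_j\mathbb E\big[|a_j\eta_j|\mathbb 1\{|a_j\eta_j|>1\}\big]\le CRK.$$

*The variance.* By Jensen's inequality, it suffices to bound $\mathbb E\operatorname{Var}(T(y)\,|\,G)$. Convexity and the one-sided Efron–Stein inequality bound this by

$$\sum_j\mathbb E\big[(a_j^\top\nabla T(y))^2(\eta_j^2+V)\big].$$

The terms involving $V$ total at most $2V\|A\|^2\mathbb ET(y)$. Since $|\theta_j^\top\nabla T|\le1$ and $\alpha>2$, the terms with $|a_j\eta_j|>1$ total at most $CRK$. The rest is at most $2\mathbb E[T(y)\|S\|]$, where

$$S=\sum_j\eta_j^2\,\mathbb 1\{|a_j\eta_j|\le1\}\,a_ja_j^\top.$$

Split $S$ at $|a_j\eta_j|=1/L$. The first part has summands of norm at most $L^{-2}$ and mean of norm at most $2V/L$. The second has summands of norm at most $1$ and mean of norm at most $n^{-\kappa}$. By the matrix Chernoff inequality, $\|S\|\le C$ is overwhelming. Since $\|S\|\le n$ always, (i) follows.

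*The lower bound.* Let $\bar\eta=(\eta-\eta')/2$, with $\eta'$ an independent copy of $\eta$. Put $\mathcal I=\{j:|a_j\bar\eta_j|\ge\lambda+1\}$ and $\bar y=\sum_{j\in\mathcal I}a_j\bar\eta_j$. Convexity, evenness and conditional Jensen give

$$\mathbb ET(y)\ge\mathbb ET(A\bar\eta)\ge\mathbb ET(\bar y).$$

Let $v=\sum_{j\in\mathcal I}\operatorname{sign}(\bar\eta_j)\theta_j$. Its summands are independent and symmetric, and

$$\operatorname{Var}(\theta_i^\top v)\le2R\sum_j|a_j|^\alpha(\theta_i^\top\theta_j)^2\le2Ru^{2-\alpha}\|A\|^2.$$

By Bennett's inequality, $\|\kappa v\|_\infty\le1$ is overwhelming for some $\kappa\le1$. On that event,

$$T(\bar y)\ge\kappa v^\top\bar y-\lambda\kappa|\mathcal I|-\kappa^2|v|^2/2.$$

The right side has $L^2$ norm $\mathrm O(n^2)$. Its expectation is at least $\kappa\mathbb E|\mathcal I|/2$, because cross terms have mean zero.

Finally, $j\in\mathcal I$ whenever $|a_j\eta_j|>2\lambda+3$ and $|a_j\eta_j'|\le1$. So $\mathbb P(j\in\mathcal I)\ge\kappa R'|a_j|^\alpha$ if $|a_j|\ge1/n$. The other columns contribute at most $n^{1-\alpha}$ to $K$. □

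For the rest of this appendix, work under the assumptions of Theorem 2.2 and condition $\mathcal S$. The homoscedastic case corresponds to $q=0$ and $\sigma=1$. Fix a nonrandom guess $\alpha_0$ with

$$0\le\alpha_0-\alpha\le C_1/L,$$

where $C_1$ is a known constant. Apply Lemma A.1 with exponent $\alpha_0$ and $k=k_n(1/\alpha_0)$. Then

$$k\asymp k_n(\gamma),\qquad k\ge n^\kappa,\qquad n^\kappa\le u\le n,\qquad u^{\alpha\rho}\le Ck^{-1/2}.$$

Put $\alpha_*=\alpha_0-(C_1+3)/L$. Columns with $|a_j|<1/n$ are negligible, so $K(\alpha_*)\asymp K(\alpha)\asymp k$. From now on $G\sim\mathcal N(0,I/L)$.

We next describe the artificial noise. Let $x_0=u^{1/4}$ and $\langle x\rangle=(x_0^2+x^2)^{1/2}$, and set

$$\nu_*(x)=\langle x\rangle^{-\alpha_*-1}+x_0^{-3}(x_0/\langle x\rangle)^{2\alpha_*-1},\qquad\nu_+(x)=|x|^{-\alpha_0-1}\vartheta(x/x_0).$$

Here $\vartheta$ is smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. We have $\int x^2\nu_*\le C$ and $\int x^2\nu_+\to0$. Also $\nu_*(x)\le C|x|^{-\alpha_*-1}$ for $|x|\ge\kappa\sqrt u$.

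Let $\phi_{\boldsymbol p}$, $\boldsymbol p\in\mathbb Z^{q+1}$, be the usual basis of products of sines and cosines on $[-\pi,\pi]^{q+1}$. Put $\omega_{\boldsymbol p}=(1+|\boldsymbol p|)^{-q-2}$ and $w(x)=2\arctan\{\operatorname{arsinh}(x/x_0)/L\}$. Let $\mathbb B$ be the Banach space of functions

$$f(x,\boldsymbol z)=\nu_*(x)\sum_{\boldsymbol p}\omega_{\boldsymbol p}f_{\boldsymbol p}\phi_{\boldsymbol p}(w(x),\boldsymbol z),\qquad\|f\|_{\mathbb B}=\sum_{\boldsymbol p}|f_{\boldsymbol p}|<\infty.$$

Then $|f|\le\|f\|_{\mathbb B}\nu_*$ and $\|\nu_*\|_{\mathbb B}=1$. For a smooth function of $x$ alone,

$$|f^{(r)}(x)|\le\Delta\langle x\rangle^{-r}(x_0/\langle x\rangle)^{1/L}\nu_*(x)\ \text{ for }0\le r\le2q+4\quad\Longrightarrow\quad\|f\|_{\mathbb B}\le L^C\Delta.\tag{8}$$

Indeed, in the variable $v=\operatorname{arsinh}(x/x_0)/L$, the derivatives of $f/\nu_*$ up to that order are bounded by $L^C\Delta e^{-|v|}$. In the variable $w$, this gives a periodic $C^{2q+4}$ function of norm at most $L^C\Delta$. Its Fourier coefficients decay like $|\boldsymbol p|^{-2q-4}$, which proves (8).

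The same bound holds for $f$ times a bounded power of $\sigma(\boldsymbol z)$. We tacitly multiply such products by a smooth cutoff in $\boldsymbol z$ equal to $1$ on $[0,1]^q$. By (8), $\nu_+\in\mathbb B$.

For $\nu\ge0$, let $\eta^\nu$ have independent centred compound Poisson coordinates with Lévy densities $\nu(\cdot,\boldsymbol z_j)$. Define

$$\Lambda(\nu)=\mathbb ET(A\eta^\nu+G),\qquad\boldsymbol\nu=\nu_*\Big(C_0+\sum_{\boldsymbol p}\omega_{\boldsymbol p}\zeta_{\boldsymbol p}\phi_{\boldsymbol p}\Big)+r\nu_+,\qquad\Psi(f)=\mathbb E\Lambda(\boldsymbol\nu+f).$$

Here $C_0\ge1+\sum\omega_{\boldsymbol p}$ is a constant. The $\zeta_{\boldsymbol p}$ are independent with a common smooth density supported on $[-1,1]$. The variable $r$ is independent of them and uniform on $[0,r_1]$.

**Lemma A.3.** *Given $C_0$, choose first $\lambda$ and then $r_1$ as large enough constants. Then $\Psi$ is infinitely differentiable on the open unit ball of $\mathbb B$, and its $i$th derivative has norm at most $C_ik$. The functional $D=\Psi'(0)$ is nonnegative on functions that are nonnegative on $\mathbb R\times[0,1]^q$. Moreover,*

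$$|Df|\le Ck\sup|f/\nu_*|,\qquad D\nu_+\ge\kappa k.$$

*Proof.* Suppose that $0\le\nu\le2C_0\nu_*+r\nu_+$. For large $n$, the variances of the $\eta_j^\nu$ have a bound independent of $r_1$. Bennett's inequality, applied to the jumps smaller than $x/J$, gives

$$\mathbb P(|\eta_j^\nu|>x)\le\int_{|t|>x/J}\nu(t,\boldsymbol z_j)\,dt+C_Jx^{-J}\qquad(x\ge\sqrt u/2).$$

With $J>\alpha_0$, we obtain (7) with exponent $\alpha_*$ and $R=C(1+r)$.

Suppose also that $\nu\ge r\nu_+$, and let $u\le x\le n^2$. The component $r\nu_+$ produces a jump above $2x$ with probability at least $\kappa rx^{-\alpha_*}$. The rest of $\eta_j^\nu$ is independent of these jumps, and exceeds $-x$ with probability at least $1/2$. Lemma A.2 therefore gives, for $\|f\|_{\mathbb B}<1$,

$$\kappa rk-1\le\Lambda(\boldsymbol\nu+f)\le C(1+r)k,\tag{9}$$

with constants independent of $r_1$.

Adding $f$ translates each $\zeta_{\boldsymbol p}$ by $f_{\boldsymbol p}$. If finitely many $f_{\boldsymbol p}$ are nonzero, derivatives can be moved onto the densities of the $\zeta_{\boldsymbol p}$. Every partial derivative of order $i$ is then bounded by $C_ik$, regardless of the number of coordinates. Since the norm of $\mathbb B$ is an $\ell^1$ norm, the same bound holds for the $i$th derivative as a multilinear form.

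Coupling through $\min(\nu,\nu')$ and using (6) gives

$$|\Lambda(\nu)-\Lambda(\nu')|\le2\sum_j|a_j|\Big(\int x^2|\nu-\nu'|(x,\boldsymbol z_j)\,dx\Big)^{1/2}.$$

So $\Psi$ is continuous, and differentiability and the bounds extend to the whole ball by density.

Adding independent centred noise cannot decrease the mean of a convex function. Hence $\Lambda$ is nondecreasing and $D$ is nonnegative. It follows that $|Df|\le D\nu_*\sup|f/\nu_*|$.

Finally, $r$ is uniform, so $r_1D\nu_+$ is the difference between the conditional means of $\Lambda(\boldsymbol\nu)$ at $r=r_1$ and $r=0$. By (9), this is at least $\kappa r_1k-1-Ck$. □

We now introduce the Lévy densities that will imitate the errors. Let $g$ be smooth, with bounded derivatives of every positive order. Put $\psi_y(x)=g'(y+x)-\ell g'(y-x)$ and

$$\mathcal Jg(y)=\int_0^\infty\Big\{\psi_y(x)-\sum_{0\le i<\alpha-1}\psi_y^{(i)}(0)\frac{x^i}{i!}\Big\}x^{-\alpha}\,dx.$$

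The integral converges because $\alpha$ is not an integer. Also $\mathcal J[g(t\,\cdot)](0)=t^\alpha\mathcal Jg(0)$ for $t>0$.

Write $h\star g(y)=\int g(y+x)h(x)\,dx$, and call $\int e^{\mathrm itx}h(x)\,dx$ the symbol of $h$. The operator $\mathcal J$ has this form, with a distribution as its kernel. Away from the origin this kernel equals

$$p_\alpha(x)=\alpha|x|^{-\alpha-1}\big(\mathbb 1\{x>0\}+\ell\,\mathbb 1\{x<0\}\big).$$

Its symbol is $\mathfrak j(t)=-\Gamma(1-\alpha)\{(-\mathrm it)^\alpha+\ell(\mathrm it)^\alpha\}$.

Fix a smooth, even, compactly supported $\chi$ equal to $1$ near zero. Let $H_{i,l}$ be the real function with symbol $\mathfrak j(t)^i(\mathrm it)^l\chi(x_0t)$, and let $\Phi g=H_{0,0}\star g$. Each kernel here is the sum of a compactly supported distribution and a function integrable against $1+|x|$. The operators therefore commute, and

$$H_{i,l}\star g=\mathcal J^i\partial^l\Phi g.$$

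Write $H^a$ for $H_{1,0}$ with $a$ in place of $\alpha$. Call $(i,l)$ a *higher pair* if $i=0$ and $l\ge3$, or if $i\ge1$ and $i\alpha+l\ge\alpha+2$.

**Lemma A.4.** *The following bounds hold.*

*(i) $|H_{0,2}|+|H^\alpha|\le C\nu_*$ and $\|H_{0,2}\|_{\mathbb B}+\|H^\alpha\|_{\mathbb B}\le L^C$.*

*(ii) $\|H_{i,l}\|_{\mathbb B}\le L^C/x_0$ for each fixed higher pair.*

*(iii) If $|a-\alpha|\le1/L$, then $|H^a-H^\alpha|\le CL|a-\alpha|\nu_*$ and $\|H^a-H^\alpha\|_{\mathbb B}\le L^C|a-\alpha|$.*

*(iv) $H^\alpha\ge\nu_+-Cx_0^{2-\alpha}\nu_*$.*

*Proof.* For $i=0$ the symbol is smooth, so for every $J$,

$$|H_{0,l}^{(r)}(x)|\le C_Jx_0^{-l-1-r}(x_0/\langle x\rangle)^J.$$

For $i\ge1$, split the symbol smoothly into dyadic pieces $|t|\asymp2^{-j}\le C/x_0$. After integration by parts, piece $j$ contributes at most $C_J2^{-j(i\alpha+l+1+r)}(1+2^{-j}|x|)^{-J}$ to $|H_{i,l}^{(r)}(x)|$. Summing over $j$ gives

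$$|H_{i,l}^{(r)}(x)|\le C\langle x\rangle^{-i\alpha-l-1-r}.$$

Compare these two bounds with the second and first terms of $\nu_*$, respectively. Since $\alpha-\alpha_*\ge3/L$, (8) gives (i) and (ii).

Differentiating the symbol of $H^a$ in $a$ introduces a factor of order $1+|\log|t||$. The same calculation gives an extra factor $\log\langle x\rangle\le L\langle x\rangle^{1/L}$. This proves (iii).

For large $J$, the $J$th derivative of $\{1-\chi(x_0t)\}\mathfrak j(t)$ has $L^1$ norm $\mathrm O(x_0^{J-\alpha-1})$. Hence

$$|H^\alpha(x)-p_\alpha(x)|\le C_Jx_0^{-\alpha-1}(x_0/|x|)^J\qquad(|x|\ge x_0).$$

Since $p_\alpha\ge\nu_+$, this proves (iv) for $|x|\ge x_0$. For $|x|<x_0$, use $\nu_+=0$, $|H^\alpha|\le Cx_0^{-\alpha-1}$ and $\nu_*\ge\kappa x_0^{-3}$. □

The next lemma says that, in expectation, adding the rescaled errors amounts to translating the Lévy density.

**Lemma A.5.** *There is a function*

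$$h_s=\tfrac12v(\sigma/s)^2H_{0,2}+c(\sigma/s)^\alpha H^\alpha+\sum b_{i,l}(\sigma/s)^{i\alpha+l}H_{i,l},\tag{10}$$

*where $\sigma=\sigma(\boldsymbol z)$ and the sum runs over higher pairs with bounded indices, with the following properties. The numbers $v$ and $b_{i,l}$ do not depend on $s$ or $\boldsymbol z$, and $|v-\mathbb E\varepsilon^2|\le n^{-\kappa}$ and $|b_{i,l}|\le L^C$. If $s\ge1$ and both $\nu$ and $\nu+h_s$ lie between $0$ and $2C_0\nu_*+r_1\nu_+$, then*

$$\mathbb ET(A\boldsymbol Y/s+A\eta^\nu+G)=\Lambda(\nu+h_s)+\mathrm O(\sqrt k).$$

*Proof.* Put $t_j=\sigma_j/s$ and $h_j=h_s(\cdot,\boldsymbol z_j)$. The coefficients of $h_s$ are specified in Step 4.

*Step 1: replacement.* For $\varpi\in[0,1]$, let the $\eta_j$ be independent. Give $\eta_j$ the law of $\eta_j^{\nu+h_s}$ with probability $\varpi$, and the law of $t_j\varepsilon_j+\eta_j^\nu$ otherwise. These variables satisfy (7) with exponent $\alpha_*$, and with $V$ independent of $r_1$. We take $\lambda$ large enough for this $V$. Then $y=A\eta+G$ satisfies $\mathbb ET(y)\le Ck$.

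Let $y^j$ be $y$ with $\eta_j$ replaced by an independent copy of $\eta_j^\nu$, and put $g_j(x)=\mathbb ET(y^j+a_jx)$. We have $\int h_j=\int xh_j=0$. Comparing characteristic functions, the law of $\eta_j^{\nu+h_s}$ is that of $\eta_j^\nu$ convolved with $\sum_{i\ge0}h_j^{*i}/i!$. Therefore

$$\frac{d}{d\varpi}\mathbb ET(y)=\sum_j\big\{\exp(h_j\star)g_j(0)-\mathbb Eg_j(t_j\varepsilon)\big\}.\tag{11}$$

It suffices to bound (11) by $C\sqrt k$, uniformly in $\varpi$.

*Step 2: derivatives of $g_j$.* Let $\pi_j$ be the $L^2$ norm of $\theta_j^\top\nabla T(y^j)$. The gradient is $1$-Lipschitz and $\mathbb E|y^j-y|^2\le Cu^{-2}$. By (5) and (6),

$$\sum_j|a_j|^\alpha\pi_j^2\le2u^{2-\alpha}\|A\|^2\,\mathbb E|\nabla T(y)|^2+Cku^{-2}\le kn^{-2\kappa_1}$$

for some $\kappa_1\in(0,1)$. By Cauchy–Schwarz, $\sum_j|a_j|^\alpha\pi_j\le Ckn^{-\kappa_1}$.

Put $Z=\sqrt L\,\theta_j^\top G$ and $\tau=\sqrt L|a_j|x$. Shifting the Gaussian vector gives

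$$g_j'(x)=\mathbb E\big[a_j^\top\nabla T(y^j)\,e^{\tau Z-\tau^2/2}\big].$$

The $l$th derivative of the exponential in $\tau$ is $\mathrm{He}_l(Z-\tau)e^{\tau Z-\tau^2/2}$, with $\mathrm{He}_l$ the Hermite polynomial. Its $L^1$ norm is at most $C_l$ and its $L^2$ norm is at most $C_le^{\tau^2}$. Thus $|g_j'|\le|a_j|$ and, for $l\ge1$,

$$|g_j^{(l)}(x)|\le C_l(\sqrt L|a_j|)^l\min\big\{1,\ \pi_je^{L|a_j|^2x^2}\big\}.\tag{12}$$

Let $b=\alpha(1-\rho)$ and $\epsilon=\sqrt L/u$. Fix an integer $I\ge b$ with $\epsilon^I\le1/n$. Write $g(x)=g_j(t_jx)$, $a=M|a_j|$ and $\delta_1=(\kappa_1/2)^{1/2}$. By (12),

$$|g^{(l)}(x)|\le\widetilde\pi_ja^l\qquad(a|x|\le\delta_1,\ 1\le l\le I+1),$$

where $\widetilde\pi_j=L^Cn^{\kappa_1/2}\pi_j$ satisfies $\sum_j|a_j|^\alpha\widetilde\pi_j\le kn^{-\kappa}$.

*Step 3: expansion of the error law.* Integration by parts and $\mathcal H(\gamma,\rho)$ give

$$\mathbb Eg(\varepsilon)=g(0)+c\int_1^\infty\{g'(x)-\ell g'(-x)\}x^{-\alpha}\,dx+\int g'(x)W(x)\,dx,\tag{13}$$

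where $W$ depends only on the error law and $|W(x)|\le C(1+|x|)^{-b}$. By Taylor expansion on $[0,1]$ in the definition of $\mathcal J$, the first integral equals

$$\mathcal Jg(0)+\sum_{l=1}^I\frac{1+(-1)^l\ell}{(l-1)!\,(\alpha-l)}\,g^{(l)}(0)+\mathrm O(1/n).$$

In the second integral, the region $|x|>n$ contributes $\mathrm O(1/n)$. On $|x|\le n$, replace $g'(x)$ by $\sum_{1\le l\le b}g^{(l)}(0)x^{l-1}/(l-1)!$. We bound the resulting error in two regions.

- Where $a|x|\le\delta_1$, the Taylor remainder is at most $C\widetilde\pi_ja^b|x|^{b-1}$. Its integral against $|W|$ is at most $CL\widetilde\pi_ja^b$.
- Where $a|x|>\delta_1$, each Taylor term obeys this same bound, because $l\le b$. Since $|g'|\le a$, the function $g'$ itself contributes at most $Ca^b$.

We obtain

$$\mathbb Eg(\varepsilon)=g(0)+\sum_{l=1}^I\mathfrak m_lg^{(l)}(0)+c\mathcal Jg(0)+\mathrm O\big(a^b(1+L\widetilde\pi_j)+1/n\big).$$

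The coefficients depend only on $n$ and the error law, and $|\mathfrak m_l|\le CL$. Applying (13) to $x$ and $x^2/2$ shows that

$$\mathfrak m_1=\mathrm O(n^{1-b}),\qquad2\mathfrak m_2=\mathbb E\varepsilon^2+\mathrm O(n^{2-b}).$$

We absorb the term $l=1$ into the remainder. With $\mathcal B_j=\sum_{l=2}^I\mathfrak m_lt_j^l\partial^l+ct_j^\alpha\mathcal J$, it follows that

$$\sum_j\big|\mathbb Eg_j(t_j\varepsilon)-(1+\mathcal B_j)g_j(0)\big|\le Cku^{\alpha-b}+C\le C\sqrt k.\tag{14}$$

*Step 4: taking a logarithm.* Let $Q(z)=\sum_{i=1}^I(-1)^{i-1}z^i/i$, and define $h_j$ by $h_j\star=Q(\mathcal B_j)\Phi$. Expanding $Q$ gives the form (10), with $v=2\mathfrak m_2$.

Say that $g$ has size $\Delta$ if $\sup|g^{(l)}|\le C_l\Delta\epsilon^l$ for every $l\ge1$. By (12), $g_j$ has size $1$. Suppose that $g$ has size $\Delta$.

- Splitting the integral defining $\mathcal J$ at $1/\epsilon$ gives $\sup|\mathcal Jg|\le C\Delta\epsilon^\alpha$, and likewise for derivatives. Hence $\mathcal B_jg$ has size $\epsilon\Delta$ and is bounded by $C\epsilon\Delta$.
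- The kernel $H_{0,0}$ has integral one, and all its other moments vanish. Hence, for every $J$, $\Phi g-g$ has size $(x_0\epsilon)^J\Delta$ and is bounded by $C_J(x_0\epsilon)^J\Delta$.

Since $\int|h_j|\le C$, the terms of order above $I$ in $\exp(h_j\star)g_j(0)$ total $\mathrm O(\epsilon^{I+1})$. In the other terms, $\Phi$ can be replaced by the identity at a cost $\mathrm O(1/n)$, because $x_0\epsilon\le n^{-\kappa}$. Finally, the polynomial $\sum_{i=0}^IQ(z)^i/i!-1-z$ is divisible by $z^{I+1}$. Thus

$$\exp(h_j\star)g_j(0)=(1+\mathcal B_j)g_j(0)+\mathrm O(1/n).$$

Together with (14), this bounds (11) by $C\sqrt k$. □

We can now define the step that improves a guess. It has two versions, each with a fixed $\epsilon_0>0$.

- **Uncentred.** Put $s_0=n^{\epsilon_0}$ and $\mu_s=0$.
- **Centred.** Assume that $\sigma=1$, that $\ell$ is known, and that we have nonrandom guesses with $|\alpha_0-\alpha|+|c_0-c|+|v_0-\mathbb E\varepsilon^2|\le Cn^{-\epsilon_0}$. Put $s_0=1$ and $\mu_s=\frac12v_0s^{-2}H_{0,2}+c_0s^{-\alpha_0}H^{\alpha_0}$.

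By Lemma A.4, we may choose the constant $C_0$ to exceed $1+\sum\omega_{\boldsymbol p}+\sup_{s\ge1}\sup|\mu_s/\nu_*|$. Define

$$S(s)=\mathbb E^*T\big(A\boldsymbol Y/s+A\eta^{\boldsymbol\nu-\mu_s}+G\big)+D\mu_s,$$

where $\mathbb E^*$ integrates over the artificial variables only. For a large fixed integer $J$, let

$$\Pi(z)=\sum_j\Pi_jz^j=\prod_{\substack{0\le i,l\le J\\(i,l)\ne(1,0)}}\big(z-2^{-i\alpha_0-l}\big)^J,\qquad U_p=\sum_j\Pi_jS(2^{j+p}s_0)\quad(p=0,1).$$

The improved estimates are

$$\widehat\alpha=\log_2\frac{U_0}{U_1},\qquad\widehat c=\frac{U_0\,s_0^{\widehat\alpha}}{\Pi(2^{-\widehat\alpha})\,DH^{\widehat\alpha}}.$$

The second is used only when $\sigma=1$ and $\ell$ is known. Where these formulas are undefined, the estimates may be chosen arbitrarily.

**Proposition A.1.** *In either version, let*

$$\Delta=s_0^\alpha k^{-1/2}+L^Cs_0^{-2}|\alpha_0-\alpha|^J,$$

*and suppose that $L\Delta\to0$. Then $\widehat\alpha-\alpha=\mathrm O_{\mathbb P}(\Delta)$. If $\sigma=1$ and $\ell$ is known, then also $\widehat c/c-1=\mathrm O_{\mathbb P}(L\Delta)$.*

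*Proof.* Put $f_s=h_s-\mu_s$. By Lemma A.4, $\|f_s\|_{\mathbb B}\le n^{-\kappa}$ for all $s\ge s_0$, in both versions. Conditionally on $\boldsymbol\nu$, apply Lemma A.5 with $\nu=\boldsymbol\nu-\mu_s$, and apply the variance bound of Lemma A.2. Averaging over the artificial variables, with Jensen's inequality for the variance, gives

$$S(s)=\Psi(f_s)+D\mu_s+\mathrm O_{\mathbb P}(\sqrt k).$$

By Lemma A.3, a Taylor polynomial of fixed order approximates $\Psi(f_s)$ within $\mathrm O(1)$. Expanding it by multilinearity yields

$$S(s)=Bs^{-\alpha}+\sum b'_{i,i',l}\,s^{-i\alpha-i'\alpha_0-l}+\mathrm O_{\mathbb P}(\sqrt k),\qquad B=cD(\sigma^\alpha H^\alpha).$$

The indices are bounded, and we take $J$ larger than every $i+i'$ and $l$ that occurs. The coefficients do not depend on $s$ and are at most $kL^C$ in absolute value. The term in $s^{-\alpha_0}$ has been cancelled by $D\mu_s$. Thus each term of the sum has either $i=i'=0$ or exponent at least $\alpha+2$. Lemmas A.3 and A.4(iv) give $B\ge\kappa k$.

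A power $s^{-e}$ contributes $\Pi(2^{-e})(2^ps_0)^{-e}$ to $U_p$. The terms with $i=i'=0$ therefore vanish. For the other terms of the sum, $|\Pi(2^{-e})|\le C|\alpha_0-\alpha|^J$. Since $\alpha$ stays away from the integers, $|\Pi(2^{-\alpha})|\ge\kappa$. Hence

$$U_p=B\,\Pi(2^{-\alpha})(2^ps_0)^{-\alpha}\{1+\mathrm O_{\mathbb P}(\Delta)\}.$$

This proves the claim for $\widehat\alpha$. For $\widehat c$, use $\log s_0\le CL$ and $|DH^{\widehat\alpha}-DH^\alpha|\le CkL|\widehat\alpha-\alpha|$. The last bound holds with probability tending to one, by Lemmas A.3 and A.4(iii). □

## Appendix B: Upper bounds: Proofs of the main results

*Proof of Theorem 2.1(i).* Apply Lemma A.1 with exponent $1/\gamma_1$, $N=m$ and $k=\min\{k_n^\star(\gamma_1),\sqrt m\}$. Then $k\to\infty$ and $u\ge m^{\gamma_1/2}\ge n^\kappa$.

Let $\gamma\in[\gamma_1,\gamma_2]$. Since $|a_j|\le1$, we have $K(\alpha)\ge K(1/\gamma_1)\to\infty$. Apply Lemma A.2 with $\eta_j=\sigma_j\varepsilon_j$ and $G=0$. Chebyshev's inequality gives

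$$\kappa K(\alpha)\le T(A\boldsymbol Y)\le CK(\alpha)$$

with probability tending to one. On this event, $|\log K(1/\widetilde\gamma)-\log K(\alpha)|\le C$. The derivative of $\log K$ is at most $-\log u\le-\kappa L$, which gives the claim.

Under $\mathcal H(0)$, use the decomposition $y_1+y_2+y_3$ from the proof of Lemma A.2. With probability tending to one, $|a_j\eta_j|\le1/L$ for all $j$. Then $y_2+y_3$ consists only of centring constants, which total $\mathrm o(1)$. Bernstein's inequality for $y_1$ gives $\|A\boldsymbol Y\|_\infty\le\lambda$ with probability tending to one, and then $\widetilde\gamma=0$. □

*Proof of Theorem 2.2.* Condition $\mathcal H(\gamma,\rho)$ implies $\mathcal H(\gamma)$ with a larger $M$. Theorem 2.1(i) therefore provides $\widetilde\alpha$ with $|\widetilde\alpha-\alpha|\le C/L$, with probability tending to one. Let $\alpha_0$ be the smallest multiple of $1/L$ that is at least $\widetilde\alpha+C/L$.

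With probability tending to one, $\alpha_0$ belongs to a nonrandom set of bounded cardinality whose elements satisfy $0\le\alpha_0-\alpha\le(2C+1)/L$. By a union bound, Proposition A.1 remains valid for this random guess.

Apply the uncentred step with $\epsilon_0$ small. Since $k\ge n^\kappa$, the quantity $\Delta$ is at most a negative power of $n$. The new estimate of $\alpha$ has error $\mathrm o_{\mathbb P}(n^{-\epsilon_1})$ for some $\epsilon_1>0$. In case (i), so does the estimate of $c$. Add $n^{-\epsilon_1}$ to the estimate of $\alpha$, and round the estimates upwards to the grid $n^{-\epsilon_1}\mathbb Z$. The same union bound allows us to use them as guesses.

For (ii), apply the uncentred step again, with $J\epsilon_1\ge1$ and $\epsilon_0\le\iota\min\mathcal G$. Then $\Delta=\mathrm O(n^\iota k^{-1/2})$.

For (i), we also need a guess of the variance. We have

$$|P\boldsymbol Y|^2-m\mathbb E\varepsilon^2=\sum_iP_{ii}(\varepsilon_i^2-\mathbb E\varepsilon^2)+\sum_{i\ne j}P_{ij}\varepsilon_i\varepsilon_j.$$

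The second sum has variance $\mathrm O(m)$. Fix $r\in(1,2]$ with $2r<1/\max\mathcal G$. The $r$th absolute moment of a sum of independent centred variables is at most twice the sum of their $r$th absolute moments [15]. So the first sum is $\mathrm O_{\mathbb P}(m^{1/r})$.

After reducing $\epsilon_1$ if necessary, $|P\boldsymbol Y|^2/m$ has error $\mathrm o_{\mathbb P}(n^{-\epsilon_1})$. Round it to the same grid and apply the centred step, with $\epsilon_0=\epsilon_1$ and $J\epsilon_1\ge1$. Now $\Delta=\mathrm O(k^{-1/2})$. In both cases set $\widehat\gamma=1/\widehat\alpha$. □

*Proof of Corollary 2.1.* Since $\varepsilon$ is centred, $\xi=\xi_\tau(\varepsilon)$ solves $(2\tau-1)\mathbb E(\varepsilon-\xi)_+=(1-\tau)\xi$. It tends to infinity as $\tau\to1$, uniformly over the class. Integrating the tail gives

$$\mathbb E(\varepsilon-\xi)_+=\frac{c\,\xi^{1-\alpha}}{\alpha-1}\{1+\mathrm O(\xi^{\alpha\rho})\}.$$

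Hence, for $\tau\ge1-1/n$,

$$\log\xi_\tau(\varepsilon)=\frac1\alpha\log\frac{c}{(\alpha-1)(1-\tau)}+\mathrm O(n^{-1}+n^\rho).\tag{15}$$

The remainder is $\mathrm O(k_n^{-1/2})$, so Theorem 2.2(i) gives the first assertion. For the second, note that $\boldsymbol x^\top(\widehat{\boldsymbol\beta}-\boldsymbol\beta)$ is centred with variance $\boldsymbol x^\top(\mathbf X^\top\mathbf X)^{-1}\boldsymbol x\,\mathbb E\varepsilon^2$, and that $\xi_\tau(\varepsilon)\asymp(1-\tau)^{-\gamma}$. □

## Appendix C: Lower bounds: Auxiliary results and their proofs

Let $\sigma_i=1$. Write $\mathrm{TV}(F_0,F_1)$ for the total variation distance between the laws of $P\boldsymbol\varepsilon$ under the error laws $F_0$ and $F_1$.

Give $\mathbf X\boldsymbol\beta$ the prior $\mathcal N(0,t^2(I-P))$. As $t\to\infty$, the law of $(P\boldsymbol Y,(I-P)\boldsymbol Y)$ comes within $\mathrm o(1)$ in total variation of the law of $(P\boldsymbol\varepsilon,\mathbf X\boldsymbol\beta)$. For any test between $F_0$ and $F_1$, the sum of the two error probabilities, each maximised over $\boldsymbol\beta$, is therefore at least $1-\mathrm{TV}(F_0,F_1)$.

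The next lemma shows that a balanced design hides changes of the error law below the level described in Section 1.2.

**Lemma C.1.** *Let $\alpha=1/\gamma>2$, let the design be balanced, and suppose that $p=Mm/n\le n^{-\kappa}$. Put $u=(\delta_2L/p)^{1/2}$ with $\delta_2>0$ small enough, so that $nu^{-\alpha}\asymp k_n^\star(\gamma)$. Let $F_0$ and $F_1$ be laws that dominate $\frac12\mathcal N(0,1)+\frac14\delta_0$, where $\delta_0$ is the point mass at zero. Put $\mu=F_1-F_0$ and $F_t=F_0+t\mu$. Suppose that*

$$\Big|\int_{|x|\le u}x^l\,d\mu\Big|\le\Delta u^{l-\alpha}\qquad(l=1,2,\dots).$$

*Then, for some $\kappa'>0$,*

$$\mathrm{TV}(F_0,F_1)\le\Delta n^{-\kappa'}\sqrt{k_n^\star(\gamma)}+C\sup_{0<t<1}\Big\{n\int_{|x|>u}\Big(\frac{d\mu}{dF_t}\Big)^2dF_t\Big\}^{1/2}+\mathrm o(1).$$

*Proof.* Write $\mu=\mu'+\mu''$. Here $\mu'$ and $\mu''$ are the restrictions of $\mu$ to $\{|x|\le u\}$ and $\{|x|>u\}$, each corrected by a multiple of $\delta_0$ to have mass zero. We have

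$$F_1^{\otimes n}-F_0^{\otimes n}=\int_0^1\sum_jF_t^{\otimes(j-1)}\otimes(\mu'+\mu'')\otimes F_t^{\otimes(n-j)}\,dt.$$

Relative to $F_t^{\otimes n}$, the part involving $\mu''$ has density $\sum_j(d\mu''/dF_t)(\varepsilon_j)$. This is a sum of independent centred terms. Since $F_t\{0\}\ge1/4$, its $L^2$ norm is bounded by the second term in the statement.

For $\mu'$, generate each $\varepsilon_j\sim F_t$ as a mixture. With probability $1/2$ it is standard Gaussian, and we put $j$ in a set $E$. With probability $1/4$ it is zero, and we put $j$ in a set $O$. Otherwise it is drawn from the remaining component.

Let $P_j$ be the $j$th column of $P$. For a function $\psi$ with $|\psi|\le1$, the integral of $\psi(P\boldsymbol\varepsilon)$ against the part involving $\mu'$ is

$$4\,\mathbb E\sum_{j\in O}\int\psi(P\boldsymbol\varepsilon+xP_j)\,d\mu'(x).\tag{16}$$

By the matrix Chernoff inequality on the range of $P$, we have $\sum_{j\in E}P_jP_j^\top\succeq P/4$ except with probability at most $ne^{-1/(16p)}$. The exceptional event contributes $\mathrm o(1)$ to (16).

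Condition on mixture labels outside that event. We may write $P\boldsymbol\varepsilon=y+Z/2$ in distribution, where $Z$ is standard Gaussian on the range of $P$ and independent of $y$. Shifting $Z$, the conditional expectation in (16) becomes $\mathbb E[\psi(y+Z/2)\,\Xi]$, where

$$\Xi=\sum_{j\in O}\int\exp\big(2xP_j^\top Z-2x^2P_{jj}\big)\,d\mu'(x).$$

Since $P_i^\top P_j=P_{ij}$ and $\mu'$ has mass zero,

$$\mathbb E\,\Xi^2=\sum_{l\ge1}\frac{4^l}{l!}\Big(\int x^l\,d\mu'\Big)^2\sum_{i,j\in O}P_{ij}^l.$$

The inner sum is at most $n$ for $l=1$. For $l\ge2$ it is at most $p^{l-2}\sum_{i,j}P_{ij}^2=p^{l-2}m\le np^{l-1}$. Therefore

$$\mathbb E\,\Xi^2\le\Delta^2np^{-1}u^{-2\alpha}e^{4pu^2}\le C\Delta^2k_n^\star(\gamma)\,p^{\alpha/2-1}n^{4\delta_2}.$$

Choose $\delta_2$ small and apply the Cauchy–Schwarz inequality. □

We finally construct a family of error laws. Fix $\alpha>2$ and $\ell\ge0$, and define $p_a$ as in Appendix A. For $a$ near $\alpha$ and small $c'\ge0$, let

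$$F_{a,c'}=\tfrac12\mathcal N(0,1)+\tfrac14\delta_0+f_{a,c'}(x)\,dx,$$

where $f_{a,c'}=c'p_a$ outside $[-1,1]$. On $[-1,1]$, let $f_{a,c'}$ be the unique polynomial of degree less than $\alpha$ for which

$$\int_{\mathbb R}x^lf_{a,c'}(x)\,dx=\frac18\int_{-1}^1x^l\,dx\qquad\text{for all integers }0\le l<\alpha.$$

This polynomial equals $1/8+\mathrm O(c')$ and is Lipschitz in $(a,c')$. Fix $c>0$ so small that it exceeds $1/16$ whenever $c'\le2c$.

Each $F_{a,c'}$ is then a centred probability law, and its integer moments of order below $\alpha$ do not depend on $(a,c')$. For large $M$, the law $F_{\alpha,0}$ satisfies $\mathcal H(0)$. For $c'\in[c/2,2c]$, the law $F_{a,c'}$ satisfies $\mathcal H(1/a)$ and $\mathcal H(1/a,\rho)$.

## Appendix D: Lower bounds: Proofs of the main results

*Proof of Theorem 2.1(ii).* Take $\alpha=1/\gamma_1$ and $\ell=1$, and compare $F_{\alpha,0}$ with $F_{\alpha,c}$. By assumption, $k_n^\star(\gamma_1)=\mathrm O(1)$. Let $u$ be as in Lemma C.1.

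Obtain $\bar F$ from $F_{\alpha,c}$ by moving to zero the mass $\pi=2cu^{-\alpha}$ that $f_{\alpha,c}$ places outside $[-u,u]$. A coupling gives

$$\mathrm{TV}(\bar F,F_{\alpha,c})\le1-(1-\pi)^n.$$

The measure $\bar F-F_{\alpha,0}$ is supported on $[-u,u]$. For $1\le l<\alpha$, its $l$th moment is $\mathrm O(u^{l-\alpha})$, because the moments matched before truncation. For $l\ge\alpha$, direct integration gives the bound $CLu^{l-\alpha}$. Lemma C.1 with $\Delta=CL$ shows that $\mathrm{TV}(F_{\alpha,0},\bar F)\to0$. Thus

$$1-\mathrm{TV}(F_{\alpha,0},F_{\alpha,c})\ge(1-\pi)^n-\mathrm o(1).$$

Since $n\pi\asymp k_n^\star(\gamma_1)$, both assertions follow. □

*Proof of Theorem 2.3.* Write $k=k_n\ge n^\kappa$. Let $\delta_n=\pm\epsilon_2k^{-1/2}$, with $\epsilon_2>0$ a small constant, and put $a=\alpha+\delta_n$. Take $F_0=F_{\alpha,c}$. In each of the two cases below we choose a level $u\in[1,n]$ and put $c'=cu^{\delta_n}$. Then $c'\to c$, and

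$$\frac{c'p_a(x)}{cp_\alpha(x)}=\frac a\alpha\Big(\frac{|x|}u\Big)^{-\delta_n},\qquad\int_{|x|>u}\frac{(c'p_a-cp_\alpha)^2}{\min(c'p_a,cp_\alpha)}\,dx\le C\delta_n^2u^{-\alpha}.\tag{17}$$

If $\ell=0$, these formulas are read on $x>0$.

*Case 1: $k=k_n^\star(\gamma)$.* Use any balanced design. Since $k\le n^{-2\rho/(1-2\rho)}$, we have $Mm/n\le n^{-\kappa}$. Take $u$ from Lemma C.1, $F_1=F_{a,c'}$ and $\mu=F_1-F_0$.

For $1\le l<\alpha$, moment matching and (17) give

$$\int_{|x|\le u}x^l\,d\mu=-\int_{|x|>u}x^l\,d\mu=\mathrm O(|\delta_n|u^{l-\alpha}).$$

On $[-u,u]$, the density of $\mu$ is bounded by $C|\delta_n|L(1+|x|)^{-\alpha-1}$. For $l\ge\alpha$, the truncated moment is therefore at most $C|\delta_n|L^2u^{l-\alpha}$. Lemma C.1 with $\Delta=C|\delta_n|L^2$, together with (17), gives $\mathrm{TV}(F_0,F_1)\le C\epsilon_2+\mathrm o(1)$.

*Case 2: $k=N^{-2\rho/(1-2\rho)}$.* This is the classical argument of [8], adjusted to keep the errors centred. If $N=m$, take the first $d$ coordinate vectors as the columns of $\mathbf X$. For either value of $N$, the vector $P\boldsymbol\varepsilon$ is then a function of $N$ errors.

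Let $u=(N/k)^\gamma$, so that $u^{\alpha\rho}=k^{-1/2}$. Obtain $F_1$ from $F_0$ by replacing $cp_\alpha$ with $c'p_a$ on $\{|x|>u\}$. This preserves the mass of each tail. Restore the zero mean by adding to the density a multiple of $x\mathbb 1\{|x|\le1\}$, with coefficient $\mathrm O(|\delta_n|u^{1-\alpha})$.

For $1\le x\le u$,

$$|cx^{-\alpha}-c'x^{-a}|\le Cx^{-\alpha}u^{\alpha\rho}\log(u/x)\le Cx^{-a(1-\rho)}.$$

So $F_1$ satisfies $\mathcal H(1/a,\rho)$. By (17), the chi-squared divergence of $F_1$ from $F_0$ is at most $C\delta_n^2u^{-\alpha}=C\epsilon_2^2/N$. Tensorisation gives $\mathrm{TV}(F_0,F_1)\le C\epsilon_2$.

*Conclusion.* In both cases, choose $\epsilon_2$ so that $\mathrm{TV}(F_0,F_1)\le1/3$ for large $n$. Any estimator yields a test, by selecting the nearer of the two target values. The testing bound of Appendix C then gives (i).

In both cases, $c'u^{-a}=cu^{-\alpha}\ge n^{\kappa-1}$. By (15), the logarithms of the two $\tau_n$-expectiles differ by

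$$\Big(\frac1a-\frac1\alpha\Big)\log\frac{u^{-\alpha}}{1-\tau_n}+\mathrm O(k^{-1/2}).$$

Since $1-\tau_n\le1/n$, the absolute value of this difference is at least $\kappa k^{-1/2}\log\{1/(1-\tau_n)\}$ for large $n$. The same testing argument gives (ii). □
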